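# Conjugate Gradient on the Grassmann Manifold Converges Globally at the Lanczos Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conjugate gradient method of Edelman, Arias, and Smith for the lowest $p$-dimensional invariant subspace of a symmetric matrix. We keep its geodesics, exact line searches, and Fletcher–Reeves coefficient, and change the rule for resetting the search direction. From a random start, and for every $p$, the number of iterations then grows like the inverse square root of the relative spectral gap, as it does for block Lanczos. The overhead is polynomial in logarithmic factors and in a spectral index that is $O(p)$ for regularly spaced eigenvalues. The proof attaches a clock to the broken geodesic traced by the iteration and shows that $N$ steps simulate gradient flow for a time of order $N^2$.

**Key words.** conjugate gradient, Grassmann manifold, invariant subspace, Lanczos method, gradient flow, global convergence

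**AMS subject classifications.** 65F15, 65K10, 53B20

## 1. Introduction

An invariant subspace of a symmetric matrix $A$ may be computed by building a Krylov space, as block Lanczos does, or by minimizing
$$F(Y)=\tfrac12\operatorname{tr}Y^TAY,\qquad Y^TY=I_p,$$
on the Grassmann manifold $G_{n,p}$. Edelman, Arias, and Smith [6] showed how to perform the minimization by conjugate gradient, with searches along geodesics and parallel translation of the search direction. Their work began with the question of how such a method is related to Lanczos. They observed that it cannot be faster, since its iterates lie in the same Krylov space. This paper bounds how much slower it need be.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, let $1\le p<n$, and write
$$\gamma=\lambda_{p+1}-\lambda_p,\qquad L\ge\lambda_n-\lambda_1,\qquad e(Y)=\operatorname{tr}Y^TAY-(\lambda_1+\dots+\lambda_p).$$
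To reach $e(Y)\le\varepsilon$ from a random start, block Lanczos needs about $\sqrt{L/h}$ iterations up to logarithms, where $h=\max(\varepsilon,\gamma)$. Steepest descent needs about $L/h$. The published guarantees for conjugate gradient on $G_{n,p}$ concern convergence to stationary points, or superlinear convergence over cycles of $p(n-p)$ steps. Neither explains the square root.

Our bound involves the index
$$\mu=\min_r\; r\,\frac{\lambda_r-\lambda_1}{\lambda_r-\lambda_p}.\tag{1.1}$$
The minimum is over all $r$ with $\lambda_r>\lambda_p$ and over $r=n+1$, for which the quotient is read as $1$. Thus $p<\mu\le n+1$. For regularly spaced eigenvalues $\mu=O(p)$, however small the gap.

The contributions of this paper are the following.

1. A global theorem for every $p$. With a new reset rule, geodesic conjugate gradient from a random start reaches $e(Y)\le\varepsilon$, with any fixed probability less than one, in
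$$O\Big(\sqrt{L/h}\,\big[\operatorname{poly}\big(\mu,\log(nL/h)\big)+\log(h/\varepsilon)\big]\Big)$$
iterations (Theorem 3.1). Each iteration uses one product of $A$ with an $n$-by-$p$ matrix, and the storage is $O(np)$.

2. A deterministic theorem for every start whose principal angles with the solution are less than $\pi/2$ (Theorem 3.2). The angles need not shrink with the gap, and $\mu$ plays no role.

3. An example showing that the reset rule must be changed. With the original rule, the Fletcher–Reeves method can need order $n$ iterations from a random start even when $L/\gamma=2$ (Proposition 4.1).

We assume exact arithmetic, and we have not tried to make the degree of the polynomial small.

The geometry is developed in §2. The algorithm and its convergence theory occupy §3. Earlier work is easier to compare once these are in place, so it is discussed with the examples in §4.

## 2. The Geometry of Conjugate Gradient Paths

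We introduce two measures of distance to the solution in §2.1 and the clock in §2.2. We then examine a single geodesic in §2.3 and a sequence of them in §2.4. The norm $\|\cdot\|$ is the Frobenius norm. The letter $C$ and the symbol $O(\cdot)$ always involve absolute constants.

### 2.1. The Trace and Two Potentials

We use the following formulas from [6, §§2.5, 4.4]. Tangents at $Y$ satisfy $Y^T\Delta=0$, and geodesics satisfy $\ddot Y=-Y\dot Y^T\dot Y$. With $M=Y^TAY$, the gradient and Hessian of $F$ are
$$G=AY-YM,\qquad \mathcal H\Delta=(I-YY^T)A\Delta-\Delta M .$$
Each eigenvalue of $\mathcal H$ has the form $v^TAv-y^TAy$, for unit vectors $y\in\operatorname{span}Y$ and $v\perp Y$. Exchanging $y$ for $v$ cannot make $e$ negative, so
$$\|\mathcal H\|_2\le L,\qquad \mathcal H\succeq-e(Y).\tag{2.1}$$

Nothing below is affected by a shift of $A$ or an orthogonal change of basis. We take $A=\operatorname{diag}(\Lambda,\Lambda_\perp)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\Lambda$ of order $p$. Let $W$ be the first $p$ rows of $Y$ and $W_\perp$ the remaining rows. The singular values of $W$ are the cosines of the principal angles $\theta_i$ between $Y$ and the solution $I_{n,p}$. Define
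$$X=W_\perp W^{-1},\qquad \varphi=-\ln|\det W|\ge0,\qquad \psi=\|X\|^2=\sum_i\tan^2\theta_i .$$

**Lemma 2.1.** *Wherever $W$ is invertible,*

(a) $\langle\nabla\varphi,G\rangle=e$, $\ \|\nabla\varphi\|^2=\psi$, *and* $\|\operatorname{Hess}\varphi\|_2\le1+\psi$;

(b) $\langle\nabla\psi,G\rangle\ge2e$, $\ \|\nabla\psi\|\le2(1+\psi)^{3/2}$, *and* $\|\operatorname{Hess}\psi\|_2\le6(1+\psi)^2$.

*Moreover, if $e<\gamma$, then $W$ is invertible and $\psi\le e/(\gamma-e)$.*

*Proof.* We have $\nabla\varphi=-(I-YY^T)I_{n,p}W^{-T}$, whose squared norm is $\|W^{-1}\|^2-p=\psi$. The first $p$ rows of $G$ are $\Lambda W-WM$, so $\langle\nabla\varphi,G\rangle=\operatorname{tr}M-\operatorname{tr}\Lambda=e$.

Along a unit speed geodesic put $J=\dot Y^T\dot Y$, $S=W^{-1}\dot W=-(\nabla\varphi)^T\dot Y$, and $R=(W^TW)^{-1}$. Then $\operatorname{tr}J=1$, $\|S\|^2\le\psi$, and $\|R\|_2\le1+\psi$. Also $\dot S=-J-S^2$ and $\dot R=-SR-RS^T$. Since $\dot\varphi=-\operatorname{tr}S$ and $\psi=\operatorname{tr}R-p$,
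$$\ddot\varphi=1+\operatorname{tr}S^2,\qquad \dot\psi=2\langle(\nabla\varphi)R,\dot Y\rangle,\qquad \ddot\psi=2\operatorname{tr}(JR+2S^2R+SRS^T).$$
These give the three norm bounds.

Now shift so that $\lambda_p=0$. Then
$$e=\operatorname{tr}\Lambda_\perp W_\perp W_\perp^T+\operatorname{tr}\big((-\Lambda)(I-WW^T)\big)\ge\gamma\sum_i\sin^2\theta_i ,$$
which proves the last assertion. From $WW^T=(I+X^TX)^{-1}$ we get $W_\perp W_\perp^T\preceq XX^T$ and $I-WW^T\preceq X^TX$. Hence $e\le\sum_{a\le p<i}(\lambda_i-\lambda_a)X_{ia}^2$. The curve $\operatorname{span}(\exp(tA)Y)$ has velocity $G$ at $t=0$ and multiplies $X_{ia}$ by $\exp(t(\lambda_i-\lambda_a))$. So this sum equals $\frac12\langle\nabla\psi,G\rangle$. ∎

When $p=1$ we have $\operatorname{tr}S^2=\dot\varphi^2$, and $\varphi$ obeys a closed equation along geodesics. When $p>1$ it does not, and the iterates are no longer scalar polynomials in $A$ applied to the start. This is the main difficulty of the block case.

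### 2.2. Conjugate Gradient Paths and Their Clock

Let $g_k=\|G_k\|$, and let $\tau$ denote parallel translation. The Fletcher–Reeves direction is $H_k=-G_k+(g_k^2/g_{k-1}^2)\tau H_{k-1}$. In terms of $d_k=H_k/g_k^2$ this reads
$$d_k=\tau d_{k-1}-G_k/g_k^2,\qquad d_{-1}=0.\tag{2.2}$$

A *CG path* is a broken geodesic $Y(u)$, $0\le u\le\bar u$, with corners at $0=u_0<u_1<\cdots$, such that:

- step $k$ leaves $Y(u_k)$ with velocity $d_k$ and has parameter length $t_k$;
- $\dot e<0$ during a step, except possibly at its end;
- every step before the last is *full*, meaning that $\dot e=0$ at its end.

Any initial portion of a CG path is a CG path. We write
$$e_k=e(Y(u_k)),\qquad\delta_k=e_k-e_{k+1},\qquad D_k=\|d_k\|^2,\qquad \beta_k=t_kD_ke_k .$$
A full step makes the new gradient orthogonal to the old direction. Therefore
$$\langle G_k,d_k\rangle=-1,\qquad D_k=\sum_{j\le k}g_j^{-2}.\tag{2.3}$$

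The *time* taken by the path is
$$s=\int_0^{\bar u}\|\dot Y\|^2du=\sum_kt_kD_k .$$
Each step is charged its arc length divided by the initial rate of descent of $F$ along it. This is how time is measured by the gradient flow, whose speed equals its rate of descent.

By (2.2), the velocity jumps by $-G_j/g_j^2$ at $u_j$. Taylor's formula for a smooth function $f$ of $Y$ therefore takes the form
$$f(Y(\bar u))-f(Y(0))=-\sum_j\omega_j\,df(G_j)+\int_0^{\bar u}(\bar u-u)\ddot f\,du,\qquad \omega_j=\frac{\bar u-u_j}{g_j^2},\tag{2.4}$$
where $\ddot f$ is taken along the geodesic pieces. By (2.3),
$$\omega_j\ge0,\qquad\sum_j\omega_j=s,\qquad\int_0^{\bar u}(\bar u-u)\|\dot Y\|^2du\le\bar us.\tag{2.5}$$
To first order, then, a CG path moves by $-s$ times an average of its gradients.

### 2.3. A Single Geodesic

The third derivative of $F$ can be of order $L$. Nevertheless $F$ is nearly quadratic along a step, with a relative error that does not involve $L$.

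**Lemma 2.2.** *There is an absolute constant $c_1>0$ such that, if $\min(t_k,4e_k)D_ke_k\le c_1$, then*
$$t_k\le(1+C\beta_k)\delta_k\le2\delta_k .$$
*If the step is also full, then $t_k\ddot e=2+O(\beta_k)$ throughout the step.*

*Proof.* Write $t=t_k$ and $D=D_k$, and start the parameter at $0$. Let $\sigma_i$ be the singular values of $d_k$. After a fixed rotation, the columns of $Y(u)$ move with speeds $\sigma_i$ on circles in mutually orthogonal planes, or stay fixed if $\sigma_i=0$ [6, §2.5.1].

Let $f_i(u)$ be the Rayleigh quotient of column $i$ minus its minimum over $u$. Then $f_i=a_i\sin^2(\sigma_iu+\alpha_i)$ with $a_i\ge0$. The minimizing columns are orthonormal, so $\sum_if_i\le e(u)\le e_k$ during the step. Differentiation gives
$$f_i'''=-4\sigma_i^2f_i',\qquad (f_i')^2=2f_i\,(f_i''+2\sigma_i^2f_i),$$
and the last factor is nonnegative. Put $v=(\ddot e+2De_k)^{1/2}$. By the Cauchy–Schwarz inequality,
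$$|(v^2)'|\le4D\sum_i|f_i'|\le4D\sqrt{2e_k}\;v .$$
Hence $v$ has Lipschitz constant $2D\sqrt{2e_k}$.

Let $t'=\min(t,4e_k)$ and $\beta'=t'De_k$. On $[0,t']$ the function $\sqrt{t'}\,v$ varies by at most $6\beta'$. Since $\dot e(0)=-2$, its mean square is
$$\dot e(t')+2+2\beta'\le2+2\beta'.$$
It follows that $t'\ddot e\le2+O(\beta')$ there. Integrating twice,
$$e_k-e(t')\ge(1-O(\beta'))t'\ge t'/2$$
when $c_1$ is small. This forces $t'\le2e_k$, so $t'=t$ and $\beta'=\beta_k$, and the first assertion follows. For a full step the mean square is exactly $2+2\beta_k$, which gives the second. ∎

### 2.4. Loss of Conjugacy

The Fletcher–Reeves formula does not enforce conjugacy, and a large loss of conjugacy can make the steps tiny. The next theorem controls the loss by $\sum\beta_k$, regardless of the number of steps.

**Theorem 2.3.** *There is an absolute constant $0<c_2\le\min(c_1,1/6)$ with the following property. On a CG path with $\sum_k\beta_k\le c_2$, every full step satisfies $t_k\ge g_k^2/(6L)$. If the path takes time $s$ and its first $N\ge1$ steps are full, then*
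$$N\le6Ls,\qquad (N-1)^2\le6Ls\,\ln(D_{N-1}/D_0).\tag{2.6}$$

*Proof.* Define the conjugacy defect $\Omega_k=g_k^2\langle d_k,\mathcal H\,\tau d_{k-1}\rangle$, so that $\Omega_0=0$. Fix a full step $k$ and drop the subscript from $t,d,D,\beta$.

Use the parallel frame $(Y,Y_\perp)\exp u\left(\begin{smallmatrix}0&-B^T\\B&0\end{smallmatrix}\right)$, where $d=Y_\perp B$ [6, §2.3.2]. In this frame $d$ is constant and $G(u)$ is the lower left block of $A$. Differentiating that block gives
$$\dot G=\mathcal Hd,\qquad \ddot G=-GB^TB-2BG^TB-BB^TG .$$
Thus $\|\ddot G\|\le4D\|G\|$. By Lemma 2.2, $t^2D\le2\beta$. Comparison with the linear interpolant shows that $\|G(u)\|\le2(g_k+g_{k+1})$, and hence that both $t\dot G(0)$ and $t\dot G(t)$ equal
$$G_{k+1}-G_k+O(\beta)(g_k+g_{k+1}).\tag{2.7}$$

Put $a=g_k^2/t$ and $a'=g_{k+1}^2/t$. By Lemma 2.2, $\langle d,\mathcal Hd\rangle=\ddot e/2=(1+O(\beta))/t$ at both ends of the step. Using (2.2),
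$$\Omega_k=(1+O(\beta))a+\langle G_k,\dot G(0)\rangle,\qquad \Omega_{k+1}=(1+O(\beta))a'-\langle G_{k+1},\dot G(t)\rangle.\tag{2.8}$$
The second formula is needed only when another step follows. Subtract and apply (2.7). The leading terms cancel, leaving
$$\Omega_{k+1}-\Omega_k=O(\beta)(a+a').$$

Let $\nu=\min(e_k,L)$. By (2.1), $0\preceq\mathcal H+\nu\preceq2L$ at both ends, and $\nu D\le\beta/t$. The Cauchy–Schwarz inequality for this form gives
$$|\langle G_k,(\mathcal H+\nu)d\rangle|\le\sqrt{2La(1+O(\beta))}\le2L+(1+O(\beta))a/4 .$$
The same bound holds at the other end with $a'$ in place of $a$. Since $\langle G_k,d\rangle=-1$ and $\langle G_{k+1},d\rangle=0$, (2.8) yields
$$a\le2(\Omega_k+2L),\qquad a'\le2(\Omega_{k+1}+2L).$$
So the positive quantity $\Omega_k+2L$ grows by at most a factor $1+O(\beta_k)$ in step $k$. It starts at $2L$, and it stays below $3L$ if $c_2$ is small. Therefore $a\le6L$, as claimed.

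Consequently $t_kD_k\ge g_k^2D_k/(6L)\ge1/(6L)$, which is the first bound in (2.6). For $k\ge1$, (2.3) gives $\ln(D_k/D_{k-1})\ge1/(g_k^2D_k)$, and so
$$1\le 6L\,t_kD_k\ln(D_k/D_{k-1}).$$
Take square roots, sum over $1\le k<N$, and apply Cauchy–Schwarz to obtain the second bound. ∎

Inequality (2.6) is the source of the acceleration. Up to a logarithm, time $s$ costs only $\sqrt{Ls}$ steps.

## 3. A Globally Accelerated Algorithm

### 3.1. Conjugate Gradient with Clocked Resets

We reset the search direction whenever the clock has grown by a factor $1+\eta$. The step during which the reset falls due is stopped at that moment.

> **Conjugate Gradient with Clocked Resets on the Grassmann Manifold**
>
> Given $Y_0$, $L$, and $0<\eta\le1/3$, set $Y=Y_0$ and $T=T_0=1/(pL)$. Repeat the following cycle, stopping if the gradient vanishes.
>
> 1. Compute $G=AY-Y(Y^TAY)$. Set $H=-G$ and $b=\eta T$.
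> 2. With the compact SVD $H=U\Sigma V^T$, let $Y(\alpha)=YV\cos(\Sigma\alpha)V^T+U\sin(\Sigma\alpha)V^T$. Let $\hat\alpha=b\|G\|^2/\|H\|^2$.
> 3. If $F(Y(\alpha))$ has no stationary point in $(0,\hat\alpha)$, set $Y:=Y(\hat\alpha)$ and $T:=(1+\eta)T$, and end the cycle.
> 4. Otherwise let $\alpha$ be the first stationary point, and let $G_+$ be the gradient there. Set
> $$b:=b-\alpha\frac{\|H\|^2}{\|G\|^2},\qquad H:=-G_++\frac{\|G_+\|^2}{\|G\|^2}\dot Y(\alpha),\qquad Y:=Y(\alpha),\qquad G:=G_+,$$
> and return to 2.

An iteration is one geodesic step. It requires the product $AU$, a further $O(np^2)$ operations, and a scalar search on a sum of $p$ sinusoids. Each completed cycle is a CG path that takes time $s=\eta T$.

Throughout this section $0<\varepsilon\le L$ and $h=\max(\varepsilon,\gamma)$.

**Theorem 3.1 (random start).** *There are absolute constants $C_0$ and $C$ such that the following holds for every symmetric $A$ and every $p<n$. Let $Y_0$ be uniformly distributed on $G_{n,p}$, let $0<\zeta<1$, and suppose that*
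$$\eta\le\chi^{-C_0},\qquad \chi=\frac\mu\zeta\ln\frac{3nL}h .$$
*With probability at least $1-\zeta$, the algorithm reaches $e(Y)\le\varepsilon$ within*
$$C\sqrt{\frac Lh}\left(\frac1\eta\ln\frac{nL}{\eta h}+\ln\frac h\varepsilon\right)\tag{3.1}$$
*iterations.*

**Theorem 3.2 (given start).** *There is an absolute constant $c>0$ such that, if $\psi(Y_0)<\infty$ and $\eta\le c\,(1+\psi(Y_0))^{-2}$, then the algorithm reaches $e(Y)\le\varepsilon$ within the number of iterations (3.1), with $n$ replaced by $p$.*

Taking $\eta=\chi^{-C_0}$ gives the bound stated in §1. The gap enters this choice only through a logarithm. When $\gamma>0$, one value of $\eta$ serves for all $\varepsilon\le\gamma$, and each further digit adds $O(\sqrt{L/\gamma})$ to the bound.

We prove the theorems by working backward from the solution.

### 3.2. Cycles Near the Solution

**Lemma 3.3.** *There is an absolute constant $0<c_3<1$ such that, if $\gamma>0$, every CG path with $e_0\le c_3\gamma$ satisfies*
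$$t_kD_k\le\frac4\gamma\ln\frac{e_k}{e_{k+1}} .$$
*On such a path, any $\lceil10\sqrt{L/\gamma}\,\rceil$ consecutive full steps reduce $e$ by a factor of at least $4$.*

*Proof.* We show by induction that $e_kD_k\le2/\gamma$. Suppose this holds for all $j<k$. For small $c_3$, Lemma 2.2 applies to these steps and gives $t_j\le2\delta_j$ and $\beta_j\le4\delta_j/\gamma$.

By Lemma 2.1, the quantity $-\dot\varphi$ jumps by $e_j/g_j^2$ at $u_j$. During step $j$ it decreases by at most
$$\Big(1+\frac{e_j}{\gamma-e_j}\Big)t_jD_j\le\Big(1+\frac{Ce_j}\gamma\Big)\delta_jD_j\le\delta_jD_j+\frac{2C\delta_j}{\gamma^2}.$$
Summation by parts with (2.3) gives $\sum_{j\le k}e_j/g_j^2=e_kD_k+\sum_{j<k}\delta_jD_j$. At the start of step $k$ we therefore have
$$e_kD_k-\frac{2Cc_3}\gamma\le-\dot\varphi\le\sqrt{\psi D_k}\le\sqrt{\frac{e_kD_k}{(1-c_3)\gamma}} .$$
For small $c_3$ this implies $e_kD_k\le2/\gamma$, completing the induction.

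Now $t_kD_k\le4\delta_k/(\gamma e_k)$, which gives the first assertion. Also $\sum\beta_k\le4c_3\le c_2$, so Theorem 2.3 applies. If steps $i,\dots,k$ are full, then
$$\frac2{\gamma e_k}\ge D_k\ge\sum_{j=i}^k\frac1{12L\delta_j}\ge\frac{(k-i+1)^2}{12Le_i}.$$
This gives the second assertion. ∎

### 3.3. Counting Iterations

Let $h_0=\max(\varepsilon,c_3\gamma)$, so that $c_3h\le h_0\le h$. Call a cycle *early* if it starts with $e>h_0$, and *late* if it starts with $\varepsilon<e\le h_0$.

**Lemma 3.4.** *Suppose that every early cycle starts with $\eta Te\le c_2$ and has $\psi\le\Psi$ throughout, where $\Psi\ge1$. Put $\ell=\ln(p\Psi L/(\eta h_0))$. Then $e\le\varepsilon$ is reached within*
$$C\sqrt{L/h_0}\,\big(\ell/\eta+\ln(h_0/\varepsilon)\big)$$
*iterations.*

*Proof.* By Lemma 2.1(a), $e\le\sqrt\psi\,\|G\|$. So the algorithm does not stop while $e>\varepsilon$.

We first count cycles. An early cycle starts with $T<c_2/(\eta h_0)$. Late cycles occur only when $h_0=c_3\gamma$. By Lemma 3.3, those before the last take total time at most $(4/\gamma)\ln(h_0/\varepsilon)$. Thus every early or late cycle starts with
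$$T/T_0\le CpL\,\big(1+\ln(h_0/\varepsilon)\big)/(\eta h_0).$$
The clock grows by a factor $1+\eta$ per cycle, and $\ln(1+x)\le\ln(1/\eta)+\eta x$. Hence there are $O(\ell/\eta+\ln(h_0/\varepsilon))$ such cycles.

An early cycle has $\sum\beta_k\le se_0\le c_2$ and $s<c_2/h_0$. Suppose that $N\ge1$ of its full steps start with $e>\varepsilon$. By (2.6), $N\le L/h_0$. Since $g_0^2\le pL^2$ and $g_k^2\ge e_k^2/\Psi$,
$$D_{N-1}/D_0\le Np\Psi L^2/e_{N-1}^2 .$$
In every early cycle but the last, $e_{N-1}>h_0$, and (2.6) gives $N\le1+C\sqrt{Ls\ell}$. The last may need a further $C\sqrt{(L/h_0)\ln(h_0/\varepsilon)}$ steps. The times $s$ form a geometric sequence, so their square roots sum to $O(\eta^{-1}h_0^{-1/2})$. Adding one final step per cycle, the early cycles obey the stated bound.

Finally, divide each late cycle into blocks of $\lceil10\sqrt{L/\gamma}\,\rceil$ full steps and a remainder no longer than a block. By Lemma 3.3, at most $1+\log_4(h_0/\varepsilon)$ blocks start with $e>\varepsilon$. There is one remainder per cycle, so the late cycles obey the bound as well. ∎

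### 3.4. Convergence from a Given Start

Along the gradient flow, $\psi+Te$ decreases. The same is true from one reset to the next.

**Lemma 3.5.** *There is an absolute constant $c_4>0$ with the following property. Suppose that a cycle starts with $\psi+Te\le\Phi$, and that $\eta\le c_4(1+\Phi)^{-2}$. Then this cycle and all later ones start with $\psi+Te\le\Phi$ and $\eta Te\le c_2$, and have $1+\psi\le2(1+\Phi)$ throughout.*

*Proof.* It suffices to treat one cycle. Let primes denote values at its end, and put $\delta=e-e'$. We have $se=\eta Te\le\eta\Phi\le c_2$, so $\bar u\le2\delta$ by Lemma 2.2.

The arc length of the cycle is at most $\sqrt{\bar us}\le\sqrt{2c_4/(1+\Phi)}$. By Lemma 2.1(b), the function $(1+\psi)^{-1/2}$ has Lipschitz constant $1$. For small $c_4$ it follows that $1+\psi\le2(1+\Phi)$ throughout.

Now apply (2.4) and (2.5) to $\psi$:
$$\psi'-\psi\le-2se'+48(1+\Phi)^2s\delta .$$
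The clock contributes
$$T'e'-Te=se'-T\delta.\tag{3.2}$$
Since $s=\eta T$, the sum of the two is nonpositive when $c_4\le1/48$. ∎

*Proof of Theorem 3.2.* Initially $T_0e\le1$. Apply Lemma 3.5 with $\Phi=\psi(Y_0)+1$, and then Lemma 3.4 with $\Psi=2(1+\Phi)\le1/\eta$. ∎

### 3.5. Convergence from a Random Start

For a random start, $\psi(Y_0)$ is typically at least of order $n$, so Theorem 3.2 would cost a power of $n$. The first $p$ rows of $Y_0$ are tiny, and an error that is merely small in norm could destroy their rank. We show that a cycle makes a small *relative* error in each row that matters, and that a random start tolerates errors of this kind.

**Lemma 3.6.** *Let $\lambda_1=0$. Suppose that a CG path from $Y$ to $Y'$ takes time $s$, that $2\operatorname{tr}Y^TAY\le K$, and that $sK\le c_2$. Put $e'=e(Y')$ and $\delta=e(Y)-e'$. Then there is a $p$-by-$p$ matrix $B$ with*
$$\|B\|_2\le2sK,\qquad\operatorname{tr}B\ge s(\operatorname{tr}\Lambda+e')-2s\delta,$$
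*such that every row $y_i$ of $Y$ with $\lambda_i\le K$ becomes*
$$y_i'=\exp(-s\lambda_i)\,\big(y_i+O(s^2K^2)\|y_i\|\big)\exp(B).$$

*Proof.* Since $e(Y)\le K/2$, Lemma 2.2 gives $\bar u\le2\delta\le K$. Along the path, $0\preceq M\preceq K/2$. Apply (2.4) to the $i$th row, with $J=\dot Y^T\dot Y$:
$$y_i'-y_i=\sum_j\omega_j\,y_i(u_j)(M_j-\lambda_i)-\int_0^{\bar u}(\bar u-u)\,y_i(u)J(u)\,du .$$
By (2.5), the matrices multiplying the rows on the right have total spectral norm at most $2sK\le1/3$. The same holds on every initial portion of the path, so $\|y_i(u)-y_i\|\le3sK\|y_i\|$. Substituting this back,
$$y_i'=y_i(I-s\lambda_iI+B)+O(s^2K^2)\|y_i\|,\qquad B=\sum_j\omega_jM_j-\int_0^{\bar u}(\bar u-u)J\,du .$$
The matrix $B$ does not depend on $i$, and its bounds follow from (2.5). Passing to exponentials changes only the second order term. ∎

Randomness is used only in the next lemma.

**Lemma 3.7.** *Let $\xi_{p+1},\dots,\xi_n$ be the rows of $X(Y_0)$ for uniformly distributed $Y_0$. There is a number $2\le P\le C(p+\ln(n/\zeta))/\zeta$ such that, with probability at least $1-\zeta$,*
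$$\|\xi_i\|\le P\quad(i>p),\qquad I+\sum_{i=p+1}^{p+k}\xi_i^T\xi_i\succeq\frac{k+1}{P^2}I\quad(0\le k\le n-p).\tag{3.3}$$

*Proof.* Represent $Y_0$ by an $n$-by-$p$ standard Gaussian matrix with top block $Z$ and remaining rows $v_i$. Then $\xi_i=v_iZ^{-1}$. We use two standard estimates. First, $\Pr(\|Z^{-1}\|_2\ge x)\le2.35\sqrt p/x$ [17, Theorem 3.3]. Second, for a $k$-by-$p$ standard Gaussian matrix, the bound $\sigma_{\max}\le\sqrt k+\sqrt p+x$ fails with probability at most $\exp(-x^2/2)$. The same is true of $\sigma_{\min}\ge\sqrt k-\sqrt p-x$ when $k\ge p$ [5, Theorem II.13].

Apply the second estimate with $x^2=2\ln(8n/\zeta)$ to $Z$, to each $v_i$, and to each block $v_{p+1},\dots,v_{p+k}$. Put $q=p+\ln(n/\zeta)$. With probability at least $1-\zeta$ we have $\|Z^{-1}\|_2\le5\sqrt p/\zeta$, the norms $\|Z\|_2$ and $\|v_i\|$ are $O(\sqrt q)$, and every block with $k\ge Cq$ has $\sigma_{\min}^2\ge k/4$. This gives the first bound in (3.3), and the second for $k\ge Cq$. For smaller $k$ the identity term suffices. ∎

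*Proof of Theorem 3.1.* Assume (3.3), and shift so that $\lambda_1=0$. Let $r$ attain the minimum in (1.1). Put
$$T_*=\frac{\ln n}{\lambda_r-\lambda_p}\quad(T_*=0\text{ if }r=n+1),\qquad Q=p\ln(nP)+2 .$$
Then $p\lambda_pT_*\le\mu\ln n$. Also $\varphi(Y_0)=\frac12\ln\det(I+X^TX)\le Q-2$.

Call a cycle *initial* if it is early and starts with $T-T_0<T_*$. We follow the iterates through the initial cycles and then pass to Lemma 3.5.

*Coordinates.* At clock reading $T$, let $K=2(p\lambda_p+Q/T)$. Call the index $i$ *live* if $\lambda_i\le K$. The live set contains $1,\dots,p$ and shrinks as $T$ grows. Define
$$w_i=\exp(-\lambda_i(T-T_0)),\qquad b_a^2=w_a^2+\sum_{\text{live }i>p}w_i^2\quad(a\le p),$$
$$\Theta=\operatorname{diag}(w_a/b_a),\qquad\Gamma=\operatorname{diag}(b_p/b_a).$$
Initially $\Gamma=I$. Its entries do not increase with $T$, because in
$$\frac{b_a^2}{b_p^2}=1+\frac{(w_a/w_p)^2-1}{\sum_{\text{live }i\ge p}(w_i/w_p)^2}$$
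the numerator is nondecreasing and the denominator is nonincreasing.

Write the live rows of $Y$ as $Y_{\rm live}=ER$, where $R=\Theta^{-1}W$. The top block of $E$ is $\Theta$. Denote its other rows by $(w_i/b_p)z_i$. The exact gradient flow would give $z_i=\xi_i\Gamma$ at all times.

*The induction.* With a sufficiently large absolute constant $C_1$, put
$$x=2\eta(1+\mu\ln n+Q),\qquad\rho=C_1pP^3x^2,\qquad\bar m=1+\frac2\eta\ln\frac{pLQ}{h_0},\qquad\Phi=18pP^2\mu+Q .$$
The quantities $p$, $P$, $Q$, $\mu\ln n$, and $\ln(pLQ/h_0)$ are bounded by fixed powers of $\chi\ge2$. In particular $\bar m\rho\le\eta\chi^{O(1)}$. For large $C_0$ we therefore have
$$x\le c_2,\qquad\bar m\rho\le\frac1{4P},\qquad\eta\le c_4(1+\Phi)^{-2}.$$
We claim that if cycles $0,\dots,m-1$ are initial, then $m\le\bar m$, and at the start of cycle $m$
$$\varphi+Te\le Q-1+m\rho,\qquad\|z_i-\xi_i\Gamma\|\le m\rho\quad\text{for live }i>p.\tag{3.4}$$
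This is true for $m=0$. Assume it for some $m$. In particular $Te\le Q$.

*Conditioning.* Since $\operatorname{tr}Y^TAY\le p\lambda_p+e\le K/2$, the rows that are not live have total squared norm at most $1/2$. The singular values of $Y_{\rm live}$ therefore lie in $[1/\sqrt2,1]$. From $\|z_i\|\le2P$ we get $\|E\|_2\le3P$.

For a lower bound, let $\hat E$ be $E$ with each $z_i$ replaced by $\xi_i\Gamma$. Then $\|E-\hat E\|\le1/(4P)$. Given $v\in\mathbb R^p$, put $y_a=v_a/b_a$, so that
$$\|\hat Ev\|^2=\sum_{a\le p}w_a^2y_a^2+\sum_{\text{live }i>p}w_i^2(\xi_iy)^2 .$$
The weights $w_i$ are nonincreasing in $i$. Summation by parts with (3.3) gives
$$w_p^2\|y\|^2+\sum_{\text{live }i>p}w_i^2(\xi_iy)^2\ge b_p^2\|y\|^2/P^2 .$$
Hence $2\|\hat Ev\|^2\ge\sum_a(w_a^2+b_p^2/P^2)y_a^2\ge\|v\|^2/P^2$, and so $\sigma_{\min}(E)\ge1/(3P)$. We conclude that
$$\|R\|_2\le3P,\qquad\|R^{-1}\|_2\le3\sqrt2P,\qquad\psi\le p\|W^{-1}\|_2^2\le18pP^2\,b_p^2/w_p^2.\tag{3.5}$$

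*One cycle.* Suppose that cycle $m$ is initial. Then $T<Q/h_0$, so $m+1\le\bar m$. Also $sK=2\eta(p\lambda_pT+Q)\le x$, so Lemma 3.6 applies. By (3.5), its conclusion for a live row may be written
$$y_i'=\exp(-s\lambda_i)\big(E_i+O(P^2x^2)\|E_i\|\big)R\exp(B),\tag{3.6}$$
where $E_i$ is the $i$th row of $E$. For the first $p$ rows this says that
$$W'=\exp(-s\Lambda)\,\Theta\,(I+\Xi)\,R\exp(B),\tag{3.7}$$
where each row of $\Xi$ has norm $O(P^2x^2)$. Taking determinants gives
$$\varphi'-\varphi\le-se'+2s\delta+O(pP^2x^2).$$
Add (3.2) and use $2s\le T$. This proves the first inequality in (3.4) for $m+1$.

For the second, use $z_i'=(b_p'/w_i')\,y_i'(W')^{-1}\Theta'$ for each $i>p$ that is still live. The factor $R\exp(B)$ cancels between (3.6) and (3.7), leaving
$$z_i'=\big(z_i+O(\sqrt p\,P^3x^2)\big)\Gamma^{-1}\Gamma' .$$
Since $\|\Gamma^{-1}\Gamma'\|_2\le1$, we obtain $\|z_i'-\xi_i\Gamma'\|\le(m+1)\rho$. This completes the induction.

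*Conclusion.* Every initial cycle starts with $\eta Te\le\eta Q\le c_2$. Equation (3.7) also holds for each initial portion of the cycle, and $b_p^2/w_p^2\le n$. Hence $\psi=O(pP^2n)$ throughout the initial cycles.

If the first cycle that is not initial is early, it starts with $T-T_0\ge T_*$. Then $(w_i/w_p)^2\le n^{-2}$ for $i\ge r$, so $b_p^2/w_p^2\le r\le\mu$. By (3.4) and (3.5), this cycle starts with $\psi+Te\le\Phi$. Lemma 3.5 covers it and all later cycles.

Lemma 3.4 now applies with $\Psi=O(n/\eta)$ and gives (3.1). ∎

## 4. Examples and Related Methods

### 4.1. Spectra with a Small Index

If $\lambda_r>\lambda_p$ and $\lambda_r-\lambda_1\ge2(\lambda_p-\lambda_1)$, then $\mu\le2r$. Thus $\mu=O(p)$ whenever doubling the wanted interval captures only $O(p)$ eigenvalues. This is the case when $\lambda_j-\lambda_1$ grows like a fixed power of $j$, as it does for the Laplacian on a grid. The gap $\gamma$ does not enter this criterion.

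The choice $r=p+1$ shows that $\mu=O(p)$ also when $\lambda_p-\lambda_1=O(\gamma)$, whatever the rest of the spectrum may be. The index is much larger than $p$ only when many unwanted eigenvalues lie close to $\lambda_p$, on the scale of $\lambda_p-\lambda_1$.

### 4.2. Why the Reset Rule Matters

The algorithm in [6] resets after $p(n-p)$ steps. For the Fletcher–Reeves coefficient this can be far too late. The mechanism is the jamming described by Powell [14]: by (2.3), one small gradient keeps $D_k$ large until the next reset.

**Proposition 4.1.** *Let $n\ge4$, $p=1$, and $A=\operatorname{diag}(0,1,\dots,1,2)$. Run geodesic Fletcher–Reeves with exact line searches and a reset every $n-1$ steps, from a uniformly distributed start. With probability bounded below independently of $n$, it needs at least $n/36$ iterations to reach $e\le1/18$.*

*Proof.* Let $a$ and $b$ be the squares of the first and last coordinates of the start $y$. Consider the event that $a+b\le1/n$ and $3b\le a\le4b$. The two conditions are independent. The first has probability $1-(1-1/n)^{(n-2)/2}\ge1/4$, and the second has a fixed positive probability. On this event $g_0^2\le a+b\le1/n$.

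The first step minimizes the Rayleigh quotient over the vectors $\alpha y+\beta(A-I)y$. Taking $\alpha=0$ shows that $e_1\le2b/(a+b)\le1/2$. On the other hand,
$$a(\alpha-\beta)^2\le8\big[(1-a-b)\alpha^2+b(\alpha+\beta)^2\big].$$
So the first coordinate carries at most $8/9$ of the squared norm, and $e_1\ge1/9$.

Let $\vartheta\ge\lambda_2=1$ be the maximum of the Rayleigh quotient on the great circle of a later step. The quotient is a sinusoid on that circle, which gives $1/D_k=\delta_k(\vartheta-e_k)$. Before the first reset $D_k\ge n$, and hence $\delta_k\le2/n$. The result follows. ∎

For this matrix $\mu=2$, and Theorem 3.1 gives a number of iterations polylogarithmic in $n$.

### 4.3. Lanczos and Accelerated Gradient Methods

The square root bounds for block Krylov methods are due to Saad [16] and, without a gap, to Musco and Musco [12], among others. Those bounds have a smaller overhead than (3.1). Chebyshev iteration attains the same rate with fixed storage when the unwanted spectral interval is known. These analyses compare the iterate with a scalar polynomial in $A$, a comparison that is not available here. Simchowitz, El Alaoui, and Recht [20] show that in high dimension no method based on products with $A$ can improve the exponent $1/2$, even for $p=1$.

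On the Grassmann manifold, Alimisis and Vandereycken [2] analyze steepest descent. The closest result to ours is that of Alimisis, Vary, and Vandereycken [3]. They prove the square root rate for a Nesterov method that uses nearly exact knowledge of the gap and starts within distance $O((\gamma/L)^{3/4})$ of the solution. Theorems 3.1 and 3.2 need neither assumption.

### 4.4. Conjugate Gradient Eigensolvers

Alimisis, Saad, and Vandereycken [1] implement conjugate gradient on $G_{n,p}$ with an exact line search and report very good performance. As noted in [3], they prove no rate for it. Smith [21] gives the local superlinear theory on Riemannian manifolds. Ring and Wirth [15] and Sato and Iwai [18] prove that the gradients of Riemannian Fletcher–Reeves methods become small along a subsequence.

Knyazev's locally optimal method [11] replaces the line search by a Rayleigh–Ritz step. Asymptotic estimates for methods of that kind appear in [13, 19]. For general smooth strongly convex functions, the worst case analysis in [4] shows that nonlinear conjugate gradient need not improve on steepest descent. The special structure that we use is contained in §§2.1, 2.3, and 2.4.

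### 4.5. Gradient Flows and Stabilized Integrators

Several ingredients of the proof have classical sources. The gradient flow of $F$ is a continuous subspace iteration, and it is linear in the coordinates $X$; see Helmke and Moore [9]. Identity (2.3) goes back to Hestenes and Stiefel [10] and is standard in the theory of the Fletcher–Reeves method.

For linear conjugate gradient, our clock is the absolute value of the derivative of the residual polynomial at zero. That quantity serves as the regularization parameter in the theory of ill-posed problems [8]. Runge–Kutta–Chebyshev methods cover a time of order $N^2/L$ with $N$ prescribed stages, and they have been used for convex optimization in [7]. Theorem 2.3 shows that exact line searches achieve the same effect on $G_{n,p}$, up to a logarithm. Cutting the last step short resembles Steihaug's truncation [22].

## 5. Conclusions

Conjugate gradient on the Grassmann manifold may be viewed as an integrator for continuous subspace iteration, whose cost is the square root of the time integrated. Resetting by this clock makes the integration accurate enough to preserve a random start. The resulting dependence on the gap is that of block Lanczos, for subspaces of any dimension.

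Two questions remain open. We do not know whether $\mu$ can be replaced by $p$ for every spectrum. Nor do we know whether the theorem holds for the Polak–Ribière coefficient, for which the weights in (2.4) need not be positive.
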